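\documentclass[12pt]{article}

\usepackage{amsthm,amsmath,amsfonts,amssymb}
\usepackage[authoryear]{natbib}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue]{hyperref}
\usepackage[a4paper, total={7.2in, 9.5in]}{geometry}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\theoremstyle{remark}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\bern}{\mathrm{Bernoulli}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\title{\textbf{An elementary proof of concentration for lazy network-valued processes}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
In a time series of networks, an edge seen at one time tends to be seen again at the next. The lazy inhomogeneous Erd\H{o}s-R\'enyi process is a basic model of this persistence. Chatterjee, Chatterjee, Mukherjee, Nath and Bhattacharyya proved that its aggregated adjacency and Laplacian matrices concentrate in operator norm, by combining truncation, a series of large deviation estimates and the matrix Bernstein inequality. We give a short proof of their theorem from first principles. A single count of walks controls the adjacency matrix, its normalized version and the degrees. No concentration inequality, scalar or matrix, is used as an input. The proof gives explicit constants, weakens the degree condition for the adjacency matrix from $(\log n)^3$ to $\log n$, and needs only positive expected degrees for the Laplacian.
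\end{abstract}

\section{Introduction}
\label{sec:intro}
When a network is observed repeatedly, a natural first step is to add up the observed adjacency matrices. Spectral methods for finding communities or changepoints can then be applied to the sum, and their analysis depends on how close the sum is to its mean. For independent observations, standard matrix concentration inequalities answer this question \citep{oliveira2009, tropp2012}. \citet{chatterjee2022} answered it for the following model, in which successive observations are correlated.

Throughout, $[n] := \{1, \ldots, n\}$, and an \emph{edge} is an unordered pair $e = \{i, j\}$ with $i, j \in [n]$, where $i = j$ is allowed. For a symmetric matrix $M$ we write $M_e := M_{ij}$. The operator norm is denoted by $\|\cdot\|$.

\begin{definition}[Lazy inhomogeneous Erd\H{o}s-R\'enyi process]\label{def:lazy}
Fix a symmetric matrix $P = (p_{ij}) \in [0,1]^{n \times n}$ and $\alpha \in (0,1)$. Symmetric random matrices $A^{(1)}, \ldots, A^{(T)}$ form a \emph{lazy IER process} with these parameters if the sequences $(A_e^{(t)})_{t \in [T]}$ are independent over the edges $e$, and each evolves as follows. Its first value is a $\bern(p_e)$ variable. At every later time, independently of the past, the value is kept with probability $\alpha$, and is otherwise \emph{renewed}, that is, replaced by a fresh $\bern(p_e)$ variable.
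\end{definition}

The aggregated adjacency matrix and its mean are
\[
    A := \sum_{t \in [T]} A^{(t)} \quad \text{and} \quad \bar A := \E A = TP.
\]
Let $D$ and $\bar D$ be the diagonal matrices of their row sums. The corresponding Laplacians are
\[
    \cL := I - D^{-1/2} A D^{-1/2} \quad \text{and} \quad \bar\cL := I - \bar D^{-1/2} \bar A \bar D^{-1/2},
\]
where $(D^{-1/2})_{ii} := 0$ if $D_{ii} = 0$. Write $d_{\min}$ and $d_{\max}$ for the smallest and largest row sums of $P$. Our purpose is to give a simple proof of the following result.

\begin{theorem}[\citealp{chatterjee2022}, Theorem 2.1]\label{thm:original}
To each $c > 0$ there corresponds $C = C(c) > 0$, and to each $c > 0$ and $\alpha \in (0,1)$ there correspond $C_1 = C_1(\alpha, c)$ and $C_2 = C_2(\alpha)$, such that every lazy IER process with laziness $\alpha$ has the following properties for all $\delta \in (n^{-c}, 1/2)$.
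\begin{enumerate}
    \item[(A)] When $T d_{\max} > C (\log n)^3$, the bound $\|A - \bar A\| \le C_1 \sqrt{T d_{\max} \log(n/\delta)}$ fails with probability at most $\delta$.
    \item[(B)] When $T d_{\min} > C (\log n)^3$, the bound $\|\cL - \bar\cL\| \le C_2 \sqrt{\log(4n/\delta)/(T d_{\min})}$ fails with probability at most $\delta$.
\end{enumerate}
\end{theorem}

Our argument yields a sharper statement, Theorem~\ref{thm:main} in \textsection\ref{sec:main}. It implies Theorem~\ref{thm:original} with
\begin{equation}\label{eq:constants}
    C = 3(c + 2), \qquad C_1 = \frac{5}{1 - \alpha}, \qquad C_2 = \frac{8}{\sqrt{1 - \alpha}}.
\end{equation}

\begin{remark}
The idea of the proof is to expand $\tr (A - \bar A)^k$ over walks whose steps carry time labels, and to put two steps in the same block if they read the same Bernoulli variable. If some block has a single step, the term has mean zero. A block of $m \ge 2$ steps chooses its edge once, which costs $d_{\max}$, and its earliest time once, which costs $T$. Its other times must come before the next renewal, which costs $m!\,(1 - \alpha)^{-(m-1)}$. These costs multiply over the blocks, so the sum over all block structures is an exponential. Thus walk counting suffices here, although \citet[Remark 1.5]{chatterjee2022} list it among the methods unsuited to strongly correlated layers.
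\end{remark}

\subsection{Related works}
\label{sec:related}
The closest work is that of \citet{chatterjee2022}, which contains the only earlier proof of Theorem~\ref{thm:original} known to us. That proof truncates the entries of $A$ and applies the matrix Bernstein inequality, once for each part of the theorem. Each truncation is justified by upper and lower tail estimates in two parameter regimes, and the degrees need a further decoupling argument. We retain their description of the process through renewal times.

Another proof could be assembled from general results, by inserting a Bernstein-type bound for the moment generating function of each entry \citep{lezaud1998, paulin2015} into the master tail bound of \citet{tropp2012}. That route depends on spectral perturbation estimates for Markov operators and on Lieb's concavity theorem. The proof below needs neither.

There are also matrix inequalities designed for Markov chains. The Bernstein inequality of \citet{neeman2024}, applied to the layers, involves a uniform bound on $\|A^{(t)} - P\|$, which can be of order $n$. Their Hoeffding inequality, of which \citet{kachaiev2026} gave a short proof, has no variance term and so does not benefit from sparsity. Both rest on a multi-matrix Golden-Thompson inequality. The sharp bounds of \citet{vanwerde2023} involve a $\psi$-mixing time, which for the edge $e$ grows like $\log(1/p_e)$ as $p_e \to 0$. On the modeling side, the lazy IER process is a case of the autoregressive networks of \citet{jiang2023}. Their spectral bounds concern Laplacians built from estimated transition probabilities, and the true transition probabilities are assumed to be bounded away from zero.

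Several of our ingredients are well known. Counting walks goes back to Wigner and to \citet{furedi1981}. For inhomogeneous matrices with independent entries, see \citet{lu2013} and \citet{bandeira2016}; summing out one vertex at a time against a row sum is familiar from that setting. Bounding the mixed moments of a Markov chain by factors that decay in the time gaps is also an established technique \citep{saulis1991, rao2019}. The use of Markov's inequality on a trace exponential is due to \citet{ahlswede2002}, and we choose its parameter in the usual way for sub-gamma variables \citep[\textsection 2.4]{boucheron2013}. The deterministic step that passes to the Laplacian is that of \citet{oliveira2009} and \citet{chung2011}, and \citet{chatterjee2022} use it as well.

\subsection{Our contributions}
\label{sec:contributions}
\begin{enumerate}
    \item[(a)] We prove Theorem~\ref{thm:original} using only conditioning, geometric and exponential series, Markov's inequality and basic linear algebra. The simplification comes from using one partition of the steps of a walk to handle both the dependence in time and the matrix product. There is no truncation, no tail estimate for individual entries and no separate argument for the degrees.
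    \item[(b)] The resulting inequalities hold for all $n$, $T$, $\alpha$ and $\delta$, with explicit constants. We also show that the dependence of $C_1$ on $\alpha$ in \eqref{eq:constants} is optimal up to logarithmic factors.
\end{enumerate}
The inequalities are stated in \textsection\ref{sec:main} and proved in \textsection\ref{sec:proofs}.

\section{Main results}
\label{sec:main}
Laziness enters the bounds only through the mean time between two renewals of an edge,
\[
    \beta := \sum_{g \ge 0} \alpha^g = \frac{1}{1 - \alpha}.
\]

\begin{theorem}\label{thm:main}
For every lazy IER process and every $\delta \in (0,1)$, the following hold.
\begin{enumerate}
    \item[(A)] With probability at least $1 - \delta$,
    \[
        \|A - \bar A\| \le 2 \sqrt{\beta\, T d_{\max} \log(2n/\delta)} + \beta \log(2n/\delta).
    \]
    \item[(B)] If $d_{\min} > 0$, then with probability at least $1 - \delta$,
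    \[
        \|\cL - \bar\cL\| \le 8 \sqrt{\frac{\beta \log(4n/\delta)}{T d_{\min}}}.
    \]
\end{enumerate}
\end{theorem}

\begin{remark}
The second term in (A) is at most half the first once $T d_{\max} \ge \beta \log(2n/\delta)$. In that range one may take $C_1 = 5/\sqrt{1 - \alpha}$, which is the order in $\alpha$ suggested by \citet{chatterjee2022}. For fixed $\alpha$, the hypotheses of Theorem~\ref{thm:original}(A) put us in that range for all large $n$.
\end{remark}

\begin{remark}
For all $n$ at once, with $C$ independent of $\alpha$, no constant $C_1$ of order $\sqrt\beta$ is possible. Fix $c$ and $C$, let $n$ be large, and take $T = \beta = n$, $\delta = 1/4$ and $P = pI$ with $p = 2C(\log n)^3/n$. The $n$ loops are independent, and each is present in all layers with probability at least $p(1 - 1/n)^{n-1} \ge p/3$. With probability tending to one, some loop is therefore always present, and then $\|A - \bar A\| \ge n - np \ge n/2$. Since $T d_{\max} = 2C(\log n)^3$, any admissible $C_1$ is at least of order $\beta/(\log \beta)^2$.
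\end{remark}

\section{Proofs}
\label{sec:proofs}
Put $X := A - \bar A$. Let $\cP_k$ be the set of partitions of $[k]$ in which every block has at least two elements. A sequence of edges $(e_1, \ldots, e_k)$ \emph{fits} a partition $\pi$ if $r \mapsto e_r$ is constant on each block $B \in \pi$, and we then call this constant $e_B$. Different blocks may carry the same edge.

Both parts of Theorem~\ref{thm:main} follow from part (b) of the next lemma. We make these deductions first and prove the lemma afterwards.

\begin{lemma}\label{lem:key}
Every lazy IER process satisfies the following.
\begin{enumerate}
    \item[(a)] For all $k \ge 1$ and all edges $e_1, \ldots, e_k$,
    \[
        \big|\E(X_{e_1} \cdots X_{e_k})\big| \le \sum_{\substack{\pi \in \cP_k \\ (e_1, \ldots, e_k) \text{ fits } \pi}} \ \prod_{B \in \pi} |B|!\, \beta^{|B| - 1}\, T p_{e_B}.
    \]
    \item[(b)] Let $W = \diag(w_1, \ldots, w_n)$ be deterministic, with $w_i > 0$ and $w_i \ge \bar D_{ii}$ for all $i$, and put $\eta := \beta / \min_i w_i$. If $M$ is either $A - \bar A$ or $D - \bar D$, then for all $s > 0$,
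    \[
        \P\big(\|W^{-1/2} M W^{-1/2}\| \ge 2s + s^2\big) \le 2n \exp(-s^2/\eta).
    \]
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}(A)]
If $d_{\max} = 0$, then $A = \bar A = 0$. Otherwise, apply Lemma~\ref{lem:key}(b) with $M = A - \bar A$, $W = T d_{\max} I$ and $s^2 = \beta \log(2n/\delta)/(T d_{\max})$. The asserted bound equals $T d_{\max}(2s + s^2)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(B)]
Put $N := I - \cL$, $\bar N := I - \bar\cL$ and $s := \sqrt{\beta \log(4n/\delta)/(T d_{\min})}$. The claim is that $\|N - \bar N\| \le 8s$. Since
\[
    |x^\top A x| \le \sum_{i,j} A_{ij} \frac{x_i^2 + x_j^2}{2} = x^\top D x \quad \text{for all } x \in \mathbb R^n,
\]
we have $\|N\| \le 1$, and likewise $\|\bar N\| \le 1$. So we may assume that $s < 1/4$.

Let $R := (\bar D^{-1} D)^{1/2}$ and $\epsilon := 2s + s^2$. Then $RNR = \bar D^{-1/2} A \bar D^{-1/2}$. By Lemma~\ref{lem:key}(b) with $W = \bar D$ and both choices of $M$, with probability at least $1 - \delta$,
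\[
    \|RNR - \bar N\| \le \epsilon \quad \text{and} \quad \|R^2 - I\| \le \epsilon.
\]
As $R$ is diagonal and nonnegative, the second bound gives $\|R - I\| \le \epsilon$ and $\|R\| \le \sqrt{1 + \epsilon} = 1 + s$. Writing $RNR - N = (R - I)NR + N(R - I)$, we conclude that
\[
    \|N - \bar N\| \le \epsilon(1 + s) + \epsilon + \epsilon = s(2 + s)(3 + s) \le 8s. \qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:original}]
Take the constants in \eqref{eq:constants}. Part (B) is immediate from Theorem~\ref{thm:main}(B). For part (A), put $L := \log(2n/\delta)$. The condition $n^{-c} < \delta < 1/2$ forces $n \ge 2$, so $L \le 2\log(n/\delta)$ and
\[
    L \le (c + 2) \log n \le 3(c + 2)(\log n)^3 < T d_{\max}.
\]
The bound in Theorem~\ref{thm:main}(A) is therefore at most $3\beta \sqrt{T d_{\max} L} \le 5\beta \sqrt{T d_{\max} \log(n/\delta)}$. Note that only $T d_{\max} \ge (c + 2)\log n$ was needed.
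\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:key}]
Time $1$ is a renewal time of every edge. For each edge $e$, let each $t \ge 2$ be a renewal time with probability $1 - \alpha$, and for each $t \ge 1$ let $\xi_{e,t} \sim \bern(p_e)$, all independently. The process is realized by $A_e^{(t)} = \xi_{e, \rho_e(t)}$, where $\rho_e(t)$ is the last renewal time of $e$ in $[t]$.

\vskip10pt
\noindent
{\bf (a).} Fix $t_1, \ldots, t_k \in [T]$. Let $\Pi$ be the random partition that groups the indices $r \in [k]$ by the value of the pair $(e_r, \rho_{e_r}(t_r))$. The sequence $(e_1, \ldots, e_k)$ always fits $\Pi$. Given the renewal times, different blocks read independent Bernoulli variables, so
\begin{equation}\label{eq:condition}
    \E \prod_{r \in [k]} \big(A_{e_r}^{(t_r)} - p_{e_r}\big) = \sum_{\pi} \P(\Pi = \pi) \prod_{B \in \pi} \E\big[(\xi_{e_B, 1} - p_{e_B})^{|B|}\big],
\end{equation}
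where $\pi$ runs over the possible values of $\Pi$. The factor of a block $B$ is zero if $|B| = 1$. If $|B| \ge 2$, its absolute value is at most the variance of $\xi_{e_B,1}$, and hence at most $p_{e_B}$.

On the event $\Pi = \pi$, the edge $e_B$ has no renewal in the interval $(\min_{r \in B} t_r, \max_{r \in B} t_r]$, for each $B \in \pi$. For a possible value $\pi$, blocks that carry the same edge $e$ have disjoint intervals, because $\rho_e$ is nondecreasing. Therefore
\begin{equation}\label{eq:span}
    \P(\Pi = \pi) \le \prod_{B \in \pi} \alpha^{\max_{r \in B} t_r - \min_{r \in B} t_r}.
\end{equation}
Insert these bounds in \eqref{eq:condition}, extend the sum to all $\pi \in \cP_k$ that $(e_1, \ldots, e_k)$ fits, and sum over $t_1, \ldots, t_k$. For each $\pi$, the sum over times factorizes over the blocks. The $m$ times in a block are determined by a permutation that sorts them, the earliest time, and $m - 1$ nonnegative gaps. So
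\[
    \sum_{t \in [T]^m} \alpha^{\max_r t_r - \min_r t_r} \le m!\, T \Big(\sum_{g \ge 0} \alpha^g\Big)^{m - 1} = m!\, T \beta^{m - 1},
\]
which proves (a).

\vskip10pt
\noindent
{\bf (b).} Put $Y := W^{-1/2} M W^{-1/2}$ and let $k \ge 1$. A \emph{walk} starts at a vertex $i_1$. At step $r \in [k]$ it picks $j_r \in [n]$, reads the edge $e_r := \{i_r, j_r\}$, and goes to
\[
    i_{r+1} := \begin{cases} j_r & \text{if } M = A - \bar A, \\ i_r & \text{if } M = D - \bar D. \end{cases}
\]
Since $(D - \bar D)_{ii} = \sum_j X_{ij}$, in both cases
\[
    \tr Y^k = \tr (W^{-1} M)^k = \sum_{\text{walks with } i_{k+1} = i_1} \ \prod_{r \in [k]} \frac{X_{e_r}}{w_{i_r}}.
\]
Take expectations, apply (a), and drop the condition $i_{k+1} = i_1$. Given $\pi$, call a step \emph{leading} if it is the smallest element of its block. Using $\beta / w_{i_r} \le \eta$ at all other steps, we get
\begin{equation}\label{eq:walks}
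    |\E \tr Y^k| \le \sum_{\pi \in \cP_k} \bigg(\prod_{B \in \pi} |B|!\, \eta^{|B| - 1}\bigg) \sum_{\substack{\text{walks whose} \\ \text{edges fit } \pi}} \ \prod_{r \text{ leading}} \frac{T p_{i_r j_r}}{w_{i_r}}.
\end{equation}

The inner sum is at most $n$. To see this, sum over $j_k, j_{k-1}, \ldots, j_1$ in that order. A leading step $r$ contributes $\sum_j T p_{i_r j}/w_{i_r} = \bar D_{i_r i_r}/w_{i_r} \le 1$. At any other step the edge $e_r$ is prescribed by an earlier step, which leaves at most one choice of $j_r$. Finally, there are $n$ choices of $i_1$.

It remains to sum over $\pi$, which is an instance of the exponential formula. There are $k!/(m_1! \cdots m_b!)$ ways to split $[k]$ into an ordered list of blocks of sizes $m_1, \ldots, m_b$, and a partition with $b$ blocks comes from $b!$ ordered lists. So \eqref{eq:walks} gives
\[
    \frac{|\E \tr Y^k|}{k!} \le n \sum_{b \ge 1} \frac{1}{b!} \sum_{\substack{m_1, \ldots, m_b \ge 2 \\ m_1 + \cdots + m_b = k}} \eta^{m_1 - 1} \cdots \eta^{m_b - 1}.
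\]
Let $0 < \theta < 1/\eta$. Multiply by $\theta^k$, sum over $k \ge 1$, and add $\tr Y^0 = n$. As $Y$ is bounded, we may exchange sum and expectation to obtain
\[
    \E \tr \cosh(\theta Y) \le n \sum_{b \ge 0} \frac{1}{b!} \bigg(\sum_{m \ge 2} \theta^m \eta^{m - 1}\bigg)^{b} = n \exp\bigg(\frac{\eta \theta^2}{1 - \eta\theta}\bigg).
\]
Choose $\theta$ so that $\eta\theta = s/(1 + s)$. The last exponent is then $\theta s$. Since $Y$ is symmetric, $\exp(\theta \|Y\|) \le 2 \tr \cosh(\theta Y)$, and Markov's inequality gives
\[
    \P(\|Y\| \ge 2s + s^2) \le 2n \exp\big(\theta s - \theta(2s + s^2)\big) = 2n \exp(-s^2/\eta). \qedhere
\]
\end{proof}

\end{document}
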